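# Distributed Compressive Sensing with Diverse Signal Ensembles: Sharp Isometry Conditions and Order-Optimal Measurement Bounds for SOMP

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed compressive sensing, $L$ jointly $K$-sparse signals of length $N$ are observed through $L$ different matrices with $M$ rows each. Hsieh, Liang, Lu and Pei stated restricted isometry conditions, depending on the signal ensemble, for three versions of simultaneous orthogonal matching pursuit (SOMP).

We replace all three conditions and construct matching instances on which the algorithms fail. Two of the earlier conditions turn out to be insufficient as stated. The third is valid, and we remove its factors $L$ and $L^2$. We then treat independent Gaussian matrices directly. For every fixed ensemble, standard SOMP succeeds with high probability once $M\ge K$ and $ML_{\rm eff}\gtrsim K\log N$, where $L_{\rm eff}\in[1,L]$ is an explicit effective size of the ensemble. The first requirement is necessary, and the order of the second cannot be improved. In particular, exactly $K$ measurements per sensor suffice with $O(\log N)$ comparable sensors, whatever the dynamic range within each signal.

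## 1. Introduction

### 1.1 Background & Related Works

Distributed compressive sensing (DCS) [2] uses structure shared by several signals to lower the sampling cost of each. Let $X=[x^1,\dots,x^L]\in\mathbb R^{N\times L}$ have exactly $K$ nonzero rows. Sensor $i$ observes

$$y^i=\Phi^ix^i,\qquad \Phi^i\in\mathbb R^{M\times N}.\tag{1}$$

SOMP [3] builds the common support greedily, one index per iteration.

Deterministic guarantees use the restricted isometry constant (RIC) $\delta_{K+1}$. For $L=1$, Mo [4] proved the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$. Wen et al. [5] extended it to block OMP. Their result covers model (1) if the correlations are squared before they are added, which is not the case for the rules studied here. Determe et al. [6] treat standard SOMP with one common matrix. The closest work is that of Hsieh et al. [1], who consider different matrices and bring the distances between the signals into the analysis.

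On the probabilistic side, Tropp and Gilbert [7] showed that $O(K\log N)$ Gaussian measurements suffice for OMP and one fixed signal. The simulations of Baron et al. [2] suggest that SOMP needs only about $K$ measurements per sensor when $L$ is large. The average-case analyses in [8, 9] assume random coefficients, and the failure bound of [9] for greedy recovery in model (1) carries a factor $2^K$.

Gains from $L$ are also known for other decoders, including exhaustive search [10] and the block-regularized Lasso [11]. Ramesh, Murthy and Tyagi [12] analyze a thresholding estimator when all entries on the support have magnitudes in $[x_{\min},x_{\max}]$. Without noise and for $M\ge\max\{K,2\log(N/\eta)\}$, their condition for failure probability $\eta$ is

$$ML\gtrsim (x_{\max}/x_{\min})^4K\log(N/\eta).$$

### 1.2 Motivation

The analysis in [1] leaves two questions. The first is what the correct isometry thresholds are. The second is how many measurements additional sensors save. An RIC of order $K^{-1/2}$ costs about $K^2\log(N/K)$ Gaussian rows under the usual estimate. Conditions on the individual RICs therefore cannot explain recovery with $M$ close to $K$.

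### 1.3 Contributions

- For standard SOMP, we find the exact region of RICs that guarantees recovery of every ensemble, for all $K$ and $L$. For ensembles with balance parameter $\epsilon_1$, we raise the admissible RIC from order $\epsilon_1/\sqrt K$ to order $\sqrt{\epsilon_1/K}$, with the best constant (Theorems 1 and 4).
- For the two modified algorithms of [1], we find the best conditions that do not involve $L$, apart from cases of equality (Theorems 2–4).
- For Gaussian matrices, we prove order-optimal measurement bounds for all three algorithms (Theorems 5 and 6). The bound for standard SOMP applies to every fixed ensemble.

All results concern noiseless measurements.

## 2. Preliminaries

Throughout, $2\le K<N$, and $\Omega$ is the set of nonzero rows of $X$. A set in a subscript selects columns of a matrix or entries of a vector, and vectors are padded with zeros when needed. We write $\|\cdot\|$ for the Euclidean or spectral norm, $|x|$ for the entrywise absolute value, $e_j$ for a coordinate vector and $\mathbf 1_U$ for the indicator of $U$. Logarithms are natural. Set

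$$A=L^{-1/2}[\Phi^1;\dots;\Phi^L],\qquad \hat y=L^{-1/2}[y^1;\dots;y^L],$$

$$x^*=\frac1L\sum_ix^i,\qquad d^i=x^i-x^*,\qquad a[j]=\max_i|x^i[j]|,\qquad x^*_{\min}=\min_{j\in\Omega}|x^*[j]|.$$

The ensemble enters through the following quantities, where $U$ ranges over the nonempty subsets of $\Omega$:

$$\epsilon_1=\min_U\frac{\min_i\|x^i_U\|}{\max_i\|x^i_U\|},\qquad \epsilon_2=\max_U\frac{\sum_i\|d^i_U\|}{L\|x^*_U\|},\qquad \epsilon_3=\frac{\sum_i\|d^i\|}{Lx^*_{\min}},$$

$$\epsilon_4=\frac{\max_i\|d^i\|_\infty}{x^*_{\min}},\qquad L_{\rm eff}=\min_{j\in\Omega}\frac{\sum_ix^i[j]^2}{a[j]^2}.$$

We assume $x^*_{\min}>0$ whenever $\epsilon_2$, $\epsilon_3$ or $\epsilon_4$ is used. The parameters $\epsilon_2$ and $\epsilon_3$ are those of [1]. In [1], $\epsilon_1$ is printed with a maximum over $U$, which Example 1 shows to be untenable.

Taking singletons for $U$ gives $\epsilon_1a[j]\le|x^i[j]|\le a[j]$. Hence

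$$1+(L-1)\epsilon_1^2\le L_{\rm eff}\le L.$$

Rescaling a row of $X$ changes neither $\epsilon_1$ nor $L_{\rm eff}$.

## 3. Main Results

We keep the labels of [1]. Start from $S=\emptyset$ and $r^i=y^i$, and repeat the following steps $K$ times.

1. Add to $S$ an index that maximizes the score
   - (a) $\sigma=\sum_i|(\Phi^i)^Tr^i|$, or
   - (b) $\sigma=|\sum_i(\Phi^i)^Tr^i|$.
2. Estimate the coefficients by
   - (c) $\hat x^i=(\Phi^i_S)^\dagger y^i$, or
   - (d) $\hat x^i=A_S^\dagger\hat y$.
3. Set $r^i=y^i-\Phi^i_S\hat x^i$.

The output is $(\Phi^i_S)^\dagger y^i$, supported on the final $S$. Standard SOMP is SOMP-(a+c). We say that an algorithm *detects* $\Omega$ if the final $S$ equals $\Omega$. Detection gives perfect reconstruction whenever every $\Phi^i_\Omega$ has full column rank.

Define $\delta_{K+1}(\Phi)=\max_{|T|\le K+1}\|\Phi_T^T\Phi_T-I\|$. Let $\delta_i$, $\delta$ and $\alpha$ be numbers with

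$$\delta_{K+1}(\Phi^i)\le\delta_i\le\delta,\qquad \delta_{K+1}(A)\le\alpha\le\delta.$$

Requiring $\alpha\le\delta$ loses nothing, since $A^TA$ is the average of the matrices $(\Phi^i)^T\Phi^i$. The conditions stated in [1] for (a+c), (b+c) and (b+d) are, respectively,

$$\sum_i\Big[\epsilon_1(1-\delta_i)-\frac{\sqrt K\delta_i}{1-\delta_i}\Big]>0,\tag{2}$$

$$(\sqrt K+1)\alpha+\big(1+(\sqrt K+1)L\epsilon_2\big)\delta<1,\tag{3}$$

$$\sqrt K(1+L^2\epsilon_3)\alpha+(1+L\epsilon_3)\delta<1.\tag{4}$$

The next three theorems replace them and hold however ties are broken. All proofs are in the Appendix.

**Theorem 1.** *Let $\delta<1$, and put*

$$\psi(z)=\min_{\epsilon_1\le n\le1}\Big\{\frac{n^2+\epsilon_1}{1+\epsilon_1}-zn\Big\}.$$

*SOMP-(a+c) reconstructs $X$ if*

$$\sum_i\psi\big(\sqrt{K+1}\,\delta_i\big)>0.\tag{5}$$

*It reconstructs every jointly $K$-sparse ensemble if*

$$\max_{k_1+\dots+k_L=K}\ \sum_i\frac{\delta_i\sqrt{k_i}}{\sqrt{1-\delta_i^2}}<1,\tag{6}$$

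*where the $k_i$ are nonnegative integers.*

**Theorem 2.** *Let $\delta<1$, $\lambda_+=1+\alpha$ and $\lambda_-=(1-\delta^2)/(1+\alpha)$. SOMP-(b+c) reconstructs $X$ if*

$$\alpha+\epsilon_2\delta<\frac1{\sqrt{K+1}}\qquad\text{and}\qquad\frac{\lambda_+-\lambda_-+2\epsilon_2\delta}{\lambda_++\lambda_-}<\frac1{\sqrt K}.\tag{7}$$

**Theorem 3.** *SOMP-(b+d) detects $\Omega$ if*

$$\alpha+\epsilon_3\delta<\frac1{\sqrt2}\qquad\text{and}\qquad\alpha+\frac{\epsilon_3\delta}{\sqrt K}<\frac1{\sqrt{K+1}}.\tag{8}$$

*Here $\delta\ge1$ and $M<K$ are allowed. If $\delta<1$, the algorithm also reconstructs $X$.*

These conditions are optimal in the following sense. An *instance* consists of matrices obeying the given RIC bounds and an ensemble with the given parameter.

**Theorem 4.** *Let $M=N=K+1$ and $\delta<1$.*

1. *For any $L$ and any $\delta_1,\dots,\delta_L$ violating (6), there is an instance in which an index outside $\Omega$ maximizes the first score of SOMP-(a+c).*
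2. *The same holds for (5) if $\epsilon_1=1$. It also holds for (5) if all $\delta_i$ are equal and both $K\epsilon_1/(1+\epsilon_1)$ and $L\epsilon_1/(1+\epsilon_1)$ are positive integers.*
3. *If an inequality in (7) is strictly reversed, then for every sufficiently large even $L$ there is an instance on which SOMP-(b+c) fails. The same holds for (8) and SOMP-(b+d).*

**Corollary 1.** *With $\epsilon_1$ as in Section 2 and $\delta<1$, condition (2) implies (5). Condition (4) implies (8).*

First, consider Theorem 1. When $\epsilon_1=1$, condition (5) says that the mean of the $\delta_i$ is below $1/\sqrt{K+1}$. When all $\delta_i$ equal $\delta$, it reads

$$\delta<\frac{2\sqrt{\epsilon_1}}{(1+\epsilon_1)\sqrt{K+1}},\tag{9}$$

whereas (2) forces $\delta<\epsilon_1/\sqrt K$. For equal $\delta_i$, condition (6) becomes $\delta<1/\sqrt{KL+1}$ if $L$ divides $K$, and $\delta<1/\sqrt{K^2+1}$ if $L\ge K$. The case $L=1$ is Mo's theorem. Thus, for worst-case matrices and ensembles, additional sensors make standard SOMP worse.

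Second, neither (7) nor (8) contains $L$. For small parameters, the left side of the second inequality in (7) is close to $\alpha+\delta^2/2+\epsilon_2\delta$. The term $\delta^2/2$ arises because step (c) uses a different projection at each sensor. Condition (3) does not control it at the scale $K^{-1/2}$, and Example 2 shows that (3) is insufficient. Also, (4) forces $\delta<1$ and hence $M>K$, while (8) can hold with $M<K$.

Finally, we show that additional sensors do help when the matrices are independent and random. Here ties go to the smallest index.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Fix any jointly $K$-sparse $X$ and $\eta\in(0,1)$, and put $\Lambda=\log(4N/\eta)$. Let all entries of $\Phi^1,\dots,\Phi^L$ be independent $\mathcal N(0,1/M)$ variables. Each of the following holds with probability at least $1-\eta$.*

1. *SOMP-(a+c) reconstructs $X$, provided that*
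$$M\ge K\qquad\text{and}\qquad ML_{\rm eff}\ge CK\Lambda.\tag{10}$$
2. *SOMP-(b+c) reconstructs $X$, provided that (10) holds and no row of $X$ has entries of both signs.*
3. *SOMP-(b+d) detects $\Omega$, provided that $ML\ge C(1+\epsilon_4^2)K\Lambda$. Any $M\ge1$ is allowed.*

The proof gives $C=2\cdot10^5$, which we have not tried to optimize. Setting $M=K$ gives the following.

**Corollary 2.** *If $L_{\rm eff}\ge C\Lambda$, and in particular if $\epsilon_1^2L\ge C\Lambda$, then standard SOMP reconstructs $X$ from exactly $K$ Gaussian measurements per sensor with probability at least $1-\eta$.*

This is a finite-$L$ proof of the behavior seen in [2]. Fewer than $K$ measurements do not determine an unrestricted vector $x^i_\Omega$, even if $\Omega$ is known.

In the setting of [12], $L_{\rm eff}\ge(x_{\min}/x_{\max})^2L$. So (10) lowers the fourth power of the dynamic range to a square, involves only ratios within a row, and drops the requirement $M\ge2\log(N/\eta)$. The result of [12] also covers noise, and general signs with $M<K$, which (10) does not.

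**Theorem 6.** *Let $\ell\ge1$ of the signals equal $\mathbf 1_\Omega$ and let the others vanish, so that $L_{\rm eff}=\ell$. With the matrices of Theorem 5, if any of the three algorithms detects $\Omega$ with probability at least $1/2$, then*

$$M\ell\ge(K-1)\log\frac{N-K+1}{4K^2}.$$

For fixed $\eta\le1/2$ and large $N\ge K^3$, the order of (10) is therefore optimal at every integer value of $L_{\rm eff}$. Taking $\ell=L$ shows the same for part 3 of Theorem 5 with bounded $\epsilon_4$.

## 4. Examples

The following examples are direct calculations. No simulations were run. A positive definite Gram matrix $G^i$ specifies the sensing matrix $\Phi^i=(G^i)^{1/2}$.

**Example 1.** Let $K=L=9$, $N=10$, $x^i=e_i$, and

$$G^i=I+\tfrac18(e_ie_{10}^T+e_{10}e_i^T).$$

Every RIC equals $1/8$. With a maximum over $U$, the parameter $\epsilon_1$ would equal $1$, and (2) would hold because $7/8>3/7$. The condition $\delta<1/(\sqrt K+2)$ of [1, Corollary 1] also holds. However, the first scores are $1$ on $\Omega$ and $9/8$ at index $10$. So Theorem 1 and Corollary 1 of [1] fail as printed.

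**Example 2.** Let $K=26$, $L=2$, $N=27$ and $U=\{2,\dots,26\}$. Put

$$v=\frac{\mathbf 1_U/5-e_{27}}{\sqrt2},\qquad G^{1,2}=I\pm\tfrac35(e_1v^T+ve_1^T),\qquad x^1=x^2=2e_1+\mathbf 1_U.$$

Then $\alpha=\epsilon_2=0$ and $\delta=3/5$, so (3) holds. SOMP-(b+c) first selects index $1$. Both correlation vectors then equal

$$(I-\tfrac9{25}vv^T)\mathbf 1_U=0.82\,\mathbf 1_U+0.9\,e_{27}.$$

The second index is $27\notin\Omega$, contrary to [1, Theorem 2].

**Example 3.** Let $K=99$ and $L=10$. The table gives the approximate upper limit on one parameter when the others are fixed.

| Algorithm | Fixed values | Parameter | Conditions (2)–(4) | Theorems 1–3 |
|---|---|---|---|---|
| (a+c) | $\epsilon_1=1/9$, all $\delta_i=\delta$ | $\delta$ | 0.011 | 0.060 |
| (b+c) | $\alpha=0.05$, $\delta=0.15$ | $\epsilon_2$ | 0.018 | 0.267 |
| (b+d) | $\alpha=0.05$, $\delta=0.15$ | $\epsilon_3$ | 0.007 | 3.32 |

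**Example 4.** Let the entries on $\Omega$ be independent standard normal variables or their absolute values, as in Types I and II of [1]. Except with probability $\eta+Ke^{-L/16}$, every squared entry is at most $2\log(KL/\eta)$ and every row in $\Omega$ has energy at least $L/2$. Then $L_{\rm eff}\ge L/(4\log(KL/\eta))$, and Corollary 2 applies with $L=O(\Lambda^2)$. For identical signals (Type IV), $L_{\rm eff}=L$, and $L=O(\Lambda)$ suffices.

## 5. Appendix

Suppose that the algorithm has selected $S\subsetneq\Omega$. Fix $k\notin\Omega$ and write

$$U=\Omega\setminus S,\quad u=|U|,\quad W=U\cup\{k\},\quad T=\Omega\cup\{k\},\quad G^i=(\Phi^i_T)^T\Phi^i_T,\quad\bar G=A_T^TA_T.$$

In all three algorithms the scores vanish on $S$, by the normal equations. By induction, detection follows if $\max_{j\in U}\sigma[j]>\sigma[k]$ for all such $S$ and $k$.

### Proof of Theorem 1

We need two lemmas. The first is standard; see [13] and [1, Lemma 2]. The second is a weighted form of the comparison behind Mo's theorem [4].

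**Lemma 1.** *Let $\delta_i<1$, let $P^i$ be the orthogonal projection onto the range of $\Phi^i_S$, and put $H^i=(\Phi^i_W)^T(I-P^i)\Phi^i_W$. Then $\|H^i-I\|\le\delta_i$. Under step (c), the vector $c^i=(\Phi^i_W)^Tr^i$ equals $H^ix^i_W$, so that*

$$\|c^i-x^i_W\|\le\delta_i\|x^i_U\|.\tag{11}$$

*Proof.* For a unit vector $v$ supported on $W$,

$$v^TH^iv=\min_{\operatorname{supp}z\subseteq S}(v+z)^TG^i(v+z).\tag{12}$$

The choice $z=0$ gives the upper bound $1+\delta_i$, and $\|v+z\|\ge1$ gives the lower bound $1-\delta_i$. Finally, $r^i=(I-P^i)\Phi^i_Wx^i_W$. ∎

**Lemma 2.** *Let $x,c\in\mathbb R^W$ with $x[k]=0$, and let $w\in\mathbb R^U$ be nonnegative. Then*

$$\sum_{j\in U}w[j]\big(|c[j]|-|c[k]|\big)\ge\langle w,|x_U|\rangle-\sqrt{u+1}\,\|w\|\,\|c-x\|.$$

*In particular, $\|c-x\|<\|x\|/\sqrt{u+1}$ implies $\|c_U\|_\infty>|c[k]|$.*

*Proof.* The left side is at least $\langle w,|x_U|\rangle-\langle(w,\|w\|_1),|c-x|\rangle$. The vector $(w,\|w\|_1)\in\mathbb R^W$ has norm at most $\sqrt{u+1}\,\|w\|$. For the last statement, take $w=|x_U|$. ∎

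*Condition (5).* Rescale $X$ so that $\|a_U\|=1$. Then $n_i=\|x^i_U\|$ lies in $[\epsilon_1,1]$. As in the classical Pólya–Szegő inequality, we sum

$$(a[j]-|x^i[j]|)(|x^i[j]|-\epsilon_1a[j])\ge0$$

over $j\in U$ and obtain $\langle a_U,|x^i_U|\rangle\ge(n_i^2+\epsilon_1)/(1+\epsilon_1)$. Apply Lemma 2 with $w=a_U$ to every sensor, use (11), and add:

$$\sum_{j\in U}a[j](\sigma[j]-\sigma[k])\ge\sum_i\Big[\frac{n_i^2+\epsilon_1}{1+\epsilon_1}-\sqrt{K+1}\,\delta_in_i\Big]>0.$$

So some $j\in U$ has $\sigma[j]>\sigma[k]$.

*Condition (6).* Put $\tau_i=\delta_i/\sqrt{1-\delta_i^2}$. By (11),

$$c^i[k]^2\le\delta_i^2n_i^2-(n_i-\|c^i_U\|)^2\le\tau_i^2\|c^i_U\|^2,$$

where the last step maximizes a quadratic in $n_i$. Let $\sigma_0=\max_{j\in U}\sigma[j]$. It is positive by (11), because some $x^i_U$ is nonzero.

Every row of the matrix $[c^1_U,\dots,c^L_U]$ lies in the $\ell_1$ ball of radius $\sigma_0$. On the product of these balls, the convex function $\sum_i\tau_i\|c^i_U\|$ attains its maximum at an extreme point. Such a point has exactly one nonzero entry, $\pm\sigma_0$, in each row. If $k_i$ of these entries lie in column $i$, the value is $\sigma_0\sum_i\tau_i\sqrt{k_i}$, with $\sum_ik_i=u\le K$. By (6),

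$$\sigma[k]\le\sum_i\tau_i\|c^i_U\|<\sigma_0.\qquad∎$$

### Proof of Theorem 2

**Lemma 3.** *The average $\bar H=\frac1L\sum_iH^i$ satisfies $\lambda_-I\preceq\bar H\preceq\lambda_+I$.*

*Proof.* Let $v$ be a unit vector supported on $W$, and put $g_i=v^TG^iv$. The mean $\bar g$ of the $g_i$ lies in $[1-\alpha,1+\alpha]$. By (12), $v^T\bar Hv\le\bar g\le\lambda_+$.

For the lower bound we use the chord estimate familiar from Kantorovich's inequality. Since $t(2-t)\ge1-\delta^2$ on $[1-\delta,1+\delta]$, we have $(G^i)^{-1}\preceq(2I-G^i)/(1-\delta^2)$. For $z$ supported on $S$, Cauchy–Schwarz gives

$$1=\langle v,v+z\rangle^2\le\big(v^T(G^i)^{-1}v\big)\big((v+z)^TG^i(v+z)\big).$$

Hence $v^TH^iv\ge(1-\delta^2)/(2-g_i)$. By Jensen's inequality, $v^T\bar Hv\ge(1-\delta^2)/(2-\bar g)\ge\lambda_-$. ∎

The scores on $W$ are $L|c|$ with $c=\frac1L\sum_ic^i$. Since $\sum_id^i=0$,

$$c=\bar Hx^*_W+\frac1L\sum_i(H^i-I)d^i_W.$$

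The last term has norm at most $\epsilon_2\delta\|x^*_U\|$.

If $S=\emptyset$, then $\bar H=\bar G$, so $\|c-x^*_W\|\le(\alpha+\epsilon_2\delta)\|x^*_U\|$. Lemma 2 applies by the first inequality of (7).

If $S\ne\emptyset$, then $u+1\le K$, and Lemma 3 gives

$$\Big\|c-\frac{\lambda_++\lambda_-}2x^*_W\Big\|\le\Big(\frac{\lambda_+-\lambda_-}2+\epsilon_2\delta\Big)\|x^*_U\|.$$

Lemma 2 applies with $x=\frac12(\lambda_++\lambda_-)x^*_W$, by the second inequality of (7). ∎

### Proof of Theorem 3

The function $t\mapsto t/\sqrt{t^2+1}-\alpha t$ is concave for $t\ge0$. By (8), it exceeds $\epsilon_3\delta$ at $t=1$ and at $t=\sqrt K$, hence also at $t=\sqrt u$. This means that

$$\rho:=\alpha+\frac{\epsilon_3\delta}{\sqrt u}<\frac1{\sqrt{u+1}}.$$

Let $h=x^*_T-A_S^\dagger\hat y$, with the second vector padded by zeros. Then $h_W=x^*_W$. The scores on $T$ are $L|c|$, where

$$c=A_T^T(\hat y-A_SA_S^\dagger\hat y)=\bar Gh+\frac1L\sum_i(G^i-I)d^i_T.$$

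The last term has norm at most $\epsilon_3\delta x^*_{\min}\le\epsilon_3\delta\|h\|/\sqrt u$. Therefore $\|c-h\|\le\rho\|h\|$. Since $c_S=0$, this reads

$$\|h_S\|^2+\|c_W-x^*_W\|^2\le\rho^2\big(\|h_S\|^2+\|x^*_W\|^2\big).$$

As $\rho<1$, we get $\|c_W-x^*_W\|\le\rho\|x^*_W\|$, and Lemma 2 applies. ∎

### Proof of Corollary 1

For the first claim, it suffices to compare (5) and (2) term by term. For $t=\delta_i$ and $n\in[\epsilon_1,1]$, we need

$$\frac{n^2-\epsilon_1^2}{1+\epsilon_1}+\epsilon_1t+\frac{\sqrt K\,t}{1-t}-\sqrt{K+1}\,tn\ge0.$$

If $n^2\le1/2$, this follows from $\sqrt{K+1}\,n\le\sqrt K$. Otherwise, use $\sqrt{K+1}\le\sqrt K+\frac12$ to bound the left side below by

$$\frac{n^2-\epsilon_1^2}{1+\epsilon_1}+\Big(\epsilon_1-\frac12\Big)t+t^2.$$

This is nonnegative if $\epsilon_1\ge1/2$, and at least $\frac16-\frac1{16}$ if $\epsilon_1<1/2$.

For the second claim, note that $\alpha\le\delta$, and that $\epsilon_3=0$ when $L=1$. So (4) gives $(\sqrt K+1)\alpha+\sqrt2\,\epsilon_3\delta<1$. Hence $\sqrt{u+1}\,(\alpha+\epsilon_3\delta/\sqrt u)<1$ for $1\le u\le K$. The cases $u=1$ and $u=K$ are (8). ∎

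### Proof of Theorem 4

Let $\Omega=\{1,\dots,K\}$ and $k=K+1$. We start with two observations.

First, any vector $c^i$ with $\|c^i-x^i\|\le\delta_i\|x^i\|$ occurs as the first correlation vector of sensor $i$. Indeed, $c^i-x^i=tQx^i$ for some $t\in[0,\delta_i]$ and some symmetric orthogonal $Q$, which is a reflection or the identity. We then take $G^i=I+tQ$.

Second, put $f_U=(ue_k-\mathbf 1_U)/\sqrt{u+1}$, so that $\|f_U\|=\|\mathbf 1_U\|$. For $\rho\ge0$ and $j\in U$, the vector $c=\mathbf 1_U+\rho f_U$ satisfies

$$c[k]-c[j]=\rho\sqrt{u+1}-1,\qquad c[k]+c[j]>0.\tag{13}$$

*Part 1.* Partition $\Omega$ into sets $\Omega_i$ whose sizes $k_i$ attain the maximum in (6). Take

$$x^i=\frac{\mathbf 1_{\Omega_i}}{1-\delta_i^2},\qquad c^i=\mathbf 1_{\Omega_i}+\tau_i\sqrt{k_i}\,e_k.$$

Then $\|c^i-x^i\|=\delta_i\|x^i\|$. All scores on $\Omega$ equal $1$, while $\sigma[k]=\sum_i\tau_i\sqrt{k_i}\ge1$.

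*Part 2.* If $\epsilon_1=1$, take $x^i=\mathbf 1_\Omega$ and $c^i=\mathbf 1_\Omega+\delta_if_\Omega$. These vectors are nonnegative. By (13), $\sigma[k]-\sigma[j]=\sum_i(\delta_i\sqrt{K+1}-1)\ge0$ for all $j\in\Omega$.

In the other case, put $p=\epsilon_1/(1+\epsilon_1)$. Choose the nonzero rows of $X$ so that a fraction $p$ of each row and each column of this $K\times L$ block equals $1$, and the remaining entries equal $\epsilon_1$. Such a block is obtained by tiling a circulant matrix whose order is the reduced denominator of $p$. Then $\|x^i\|^2=K\epsilon_1$, and each row has mean $2\epsilon_1/(1+\epsilon_1)$.

Let $\delta_0$ be the right side of (9), so that $\delta_i\ge\delta_0$. Take $c^i=x^i+\delta_0\sqrt{\epsilon_1}f_\Omega$, which satisfies $\|c^i-x^i\|=\delta_0\|x^i\|$. Each entry on $\Omega$ is lowered by

$$b=\frac{2\epsilon_1}{(1+\epsilon_1)(K+1)}\le\epsilon_1,$$

and $c^i[k]=Kb$. All $K+1$ scores therefore equal $LKb$.

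*Part 3.* Choose a set $U$ of size $u$ and numbers $\beta,\theta$ according to the reversed inequality.

| Reversed inequality | $u$ | $\beta$ | $\theta$ |
|---|---|---|---|
| first of (7) | $K$ | $0$ | $\epsilon_2$ |
| second of (7) | $K-1$ | $\sqrt{\delta^2-\alpha^2}$ | $\epsilon_2$ |
| first of (8) | $1$ | $0$ | $\epsilon_3$ |
| second of (8) | $K$ | $0$ | $\epsilon_3/\sqrt K$ |

Let $S=\Omega\setminus U$, and in the second row write $S=\{s\}$. Let $v$ be the unit vector along $\mathbf 1_U-f_U$, and put $Q=I-2vv^T$. Then $Q\mathbf 1_U=f_U$, and $Q$ fixes the coordinate vectors of $S$. Set $x^*=\mathbf 1_U+\zeta\mathbf 1_S$ with $\zeta\ge1$ large. The sensors are as follows.

- $L-2$ sensors have signal $x^*$ and Gram matrix $I+\alpha Q\pm\beta(e_sv^T+ve_s^T)$, with each sign used equally often. The last term is absent if $\beta=0$.
- Two sensors have signals $x^*\pm\frac{L\theta}2\mathbf 1_U$ and Gram matrices $I\pm\delta Q$, with matching signs.

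All RICs are at most $\delta$. This is clear if $\beta=0$. Otherwise, for the first group, $G^i-I$ acts on the span of $e_s$ and $v$ as

$$\begin{pmatrix}\alpha&\pm\beta\\ \pm\beta&-\alpha\end{pmatrix},$$

which has norm $\delta$, and it acts as $\alpha I$ on the orthogonal complement. The ensemble has mean $x^*$ and parameters $\epsilon_2=\theta$ and $\epsilon_3=\theta\sqrt u$. Moreover,

$$A^TA=I+(1-2/L)\alpha Q,\qquad A^T\hat y=A^TAx^*+\theta\delta f_U.$$

In particular, $\delta_{K+1}(A)\le\alpha$.

The initial scores are at least $L\zeta$ on $S$, and on $W$ they do not depend on $\zeta$. Under step (d), selecting an index of $S$ leaves all other scores unchanged, because its coordinate vector is an eigenvector of $A^TA$. In the two rows that use step (c), $|S|\le1$. So for large $\zeta$ the indices of $S$ are selected first.

Consider the next iteration. In the first, third and fourth rows, the averaged correlation vector on $W$ tends to $\mathbf 1_U+(\alpha+\theta\delta)f_U$ as $L\to\infty$. In the second row, the first $L-2$ sensors have

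$$H^i=I+\alpha Q-\frac{\beta^2}{1+\alpha}vv^T=\frac{\lambda_++\lambda_-}2I+\frac{\lambda_+-\lambda_-}2Q\quad\text{on }W,$$

and the last two have $H^i=I\pm\delta Q$. The limit is then

$$\frac{\lambda_++\lambda_-}2\mathbf 1_U+\Big(\frac{\lambda_+-\lambda_-}2+\theta\delta\Big)f_U.$$

In every case the limit is a positive multiple of $\mathbf 1_U+\rho f_U$ with $\rho\sqrt{u+1}>1$. By (13), the index $k$ is selected once $L$ is large. ∎

### Proof of Theorem 5

We use three published facts. Below, $g$ is a standard Gaussian vector and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$.

**(G1)** If $f$ is $b$-Lipschitz, then $\operatorname{Var}f(g)\le b^2$ and $\mathbb P\{f(g)>\mathbb Ef(g)+bt\}\le e^{-t^2/2}$ for $t\ge0$ [15, Theorems 3.20 and 5.6].

**(G2)** If $f$ is locally Lipschitz, $f(g)$ is integrable and $q\ge2$, then

$$\|f(g)-\mathbb Ef(g)\|_{L^q}\le\frac\pi2\sqrt q\,\big\|\,\|\nabla f(g)\|\,\big\|_{L^q}.$$

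This is the Maurey–Pisier inequality [14, Theorem 2.2] for the function $|t|^q$, combined with $\|\mathcal N(0,1)\|_{L^q}\le\sqrt q$.

**(G3)** An $m\times u$ standard Gaussian matrix $B$ satisfies $\mathbb E\|B\|\le\sqrt m+\sqrt u$ [16, Theorem II.13].

Put $\kappa=\sqrt{2/\pi}$. An independent standard Gaussian column has expected absolute correlation $\kappa\|r\|$ with a residual $r$. The next lemma shows that the correct columns exceed this level by a definite margin, even when the matrix is square.

**Lemma 4.** *Let $B$ be an $m\times u$ standard Gaussian matrix with $m\ge u$. Let $x,w\in\mathbb R^u$ satisfy $|x|\le w$ entrywise. Then*

$$\mathbb E\big[\langle w,|B^TBx|\rangle-\kappa\|w\|_1\|Bx\|\big]\ge\frac m9\|x\|^2.$$

*Proof.* We first show that, for a scalar standard normal $g$,

$$\mathbb E|b_0+b_1g|\ge\kappa\sqrt{b_0^2+b_1^2}.\tag{14}$$

This is trivial if $b_1=0$, so assume $b_1=1$. The function $\varphi(t)=\mathbb E|\sqrt t+g|$ has the decreasing derivative $\mathbb P\{|g|\le\sqrt t\}/(2\sqrt t)$, so it is concave. For an independent copy $g'$, Jensen's inequality gives

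$$\varphi(b_0^2)\ge\mathbb E\varphi(b_0^2g'^2)=\mathbb E|b_0g'+g|=\kappa\sqrt{b_0^2+1}.$$

Now assume $x\ne0$, and scale $x$ and $w$ together so that $\|x\|=1$. Put $\rho=\|Bx\|$ and $\mu=\mathbb E\rho$. Then $\mathbb E\rho^2=m$ and $\mu^2\le m$. Also $\mu^2\le2m^2/3$, since $\mu^2=2/\pi$ when $m=1$.

The matrix $B(I-xx^T)$ is independent of $Bx$. Given $Bx$, the entry $(B^TBx)[j]$ is therefore normal with mean $\rho^2x[j]$ and variance $\rho^2(1-x[j]^2)$. By (14) and Jensen's inequality for the Euclidean norm,

$$
\begin{aligned}
\mathbb E|(B^TBx)[j]|&\ge\kappa\,\mathbb E\sqrt{\rho^4x[j]^2+\rho^2(1-x[j]^2)}\\
&\ge\kappa\sqrt{m^2x[j]^2+\mu^2(1-x[j]^2)}\ \ge\ \kappa\sqrt{\mu^2+m^2x[j]^2/3}.
\end{aligned}
$$

The last quantity is at least $\kappa\mu$, so we may lower the weight $w[j]$ to $|x[j]|$. The expectation in the lemma is thus at least

$$\kappa\sum_j|x[j]|\Big(\sqrt{\mu^2+m^2x[j]^2/3}-\mu\Big)\ge\kappa\Big(\sqrt{\mu^2\|x\|_1^2+m^2/3}-\mu\|x\|_1\Big).$$

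Here we applied the triangle inequality to the plane vectors $(\mu|x[j]|,\ mx[j]^2/\sqrt3)$. The function $t\mapsto\sqrt{t^2+m^2/3}-t$ is decreasing, and $\mu\|x\|_1\le\sqrt{mu}\le m$. The right side is therefore at least $\kappa(\sqrt{4/3}-1)m>m/9$. ∎

A common scaling of the matrices does not affect the algorithms, so take their entries to be $\mathcal N(0,1)$. Let $C=2\cdot10^5$, and note that $\Lambda>2$. Put $\kappa_0=\kappa$ for rule (a) and $\kappa_0=0$ for rule (b).

**Lemma 5.** *Assume the hypotheses of one of the three parts of Theorem 5. Fix a nonrandom $S\subsetneq\Omega$, form the corresponding residuals and scores, and put $R=(\sum_i\|r^i\|^2)^{1/2}$. With probability at least $1-2e^{-u\Lambda}$,*

$$\max_{j\in U}\sigma[j]>\kappa_0\sum_i\|r^i\|+2\sqrt\Lambda\,R.\tag{15}$$

The factor $u$ in the exponent will pay for a union bound over all sets $U$ of size $u$.

*Proof.* Put $q=u\Lambda$. In each case we find a unit vector $w\in\mathbb R^U$, a number $\Gamma>0$, and random variables $F$, $\bar F$ and $Z\ge R$ such that

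$$F\le\|w\|_1\Big(\max_{j\in U}\sigma[j]-\kappa_0\sum_i\|r^i\|\Big),\tag{16}$$

$$\|Z\|_{L^q}\le3\Gamma,\qquad\|F-\bar F\|_{L^q}\le11\sqrt q\,\Gamma,\qquad\bar F>48\sqrt q\,\Gamma.\tag{17}$$

This suffices. By Markov's inequality, except with probability $2e^{-q}$ we have $Z\le9\Gamma$ and $|F-\bar F|\le30\sqrt q\,\Gamma$. Then $F>18\sqrt q\,\Gamma\ge2\sqrt q\,R$. Since $\|w\|_1\le\sqrt u$, (16) gives (15).

*SOMP-(a+c).* Rescale $X$ so that $w=a_U$ is a unit vector. Put

$$n_i=\|x^i_U\|\le1,\qquad V=\sum_in_i^2\ge L_{\rm eff},\qquad m=M-K+u,\qquad\Gamma=\sqrt{mV}.$$

Since $M\ge K$, we have $m\ge uM/K\ge u$. So (10) gives $\Gamma^2\ge Cq$.

Condition on the matrices $\Phi^i_S$, which have full column rank almost surely. Express $(I-P^i)\Phi^i_U$ in an orthonormal basis of the range of $I-P^i$. This gives independent $m\times u$ standard Gaussian matrices $B_i$ with

$$\|r^i\|=\|B_ix^i_U\|,\qquad(\Phi^i_U)^Tr^i=B_i^TB_ix^i_U.$$

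Define

$$F=\sum_i\Big[\langle w,|B_i^TB_ix^i_U|\rangle-\kappa\|w\|_1\|B_ix^i_U\|\Big],\qquad\bar F=\mathbb EF,\qquad Z=\Big(\sum_in_i^2\|B_i\|^2\Big)^{1/2}.$$

Then (16) holds and $Z\ge R$. Lemma 4 gives $\bar F\ge\Gamma^2/9>48\sqrt q\,\Gamma$, because $\sqrt C>432$.

By (G1) and (G3), $\mathbb E\|B_i\|^2\le4m+1\le5m$, so $\mathbb EZ\le\sqrt5\,\Gamma$. Since $n_i\le1$, the function $Z$ is $1$-Lipschitz in the entries of the $B_i$. By (G2),

$$\|Z\|_{L^q}\le\sqrt5\,\Gamma+\frac\pi2\sqrt q\le3\Gamma.$$

The $i$-th summand of $F$ is locally Lipschitz in $B_i$. Its gradient has Frobenius norm at most $n_i(2\|B_i\|+\sqrt u)$ almost everywhere. Hence $\|\nabla F\|\le2Z+\Gamma$, and (G2) gives

$$\|F-\bar F\|_{L^q}\le\frac{7\pi}2\sqrt q\,\Gamma\le11\sqrt q\,\Gamma.$$

This proves (17).

*SOMP-(b+c).* Keep the same scaling and the same $B_i$, $Z$ and $\Gamma$. Let $w[j]$ be $a[j]$ times the common sign of row $j$, and put $F=\sum_i\langle w,B_i^TB_ix^i_U\rangle$. Then (16) holds with $\kappa_0=0$, and

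$$\bar F:=\mathbb EF=m\sum_i\langle a_U,|x^i_U|\rangle\ge mV=\Gamma^2.$$

Also $\|\nabla F\|\le2Z$, so (17) follows as before.

*SOMP-(b+d).* Rescale $X$ so that $w=x^*_U$ is a unit vector. Then $x^*_{\min}\le1/\sqrt u$, which gives

$$\|d^i_U\|\le\epsilon_4,\qquad\|d^i\|\le\epsilon_4\sqrt{K/u}.$$

Put $t_i=\langle d^i,w\rangle$. Let $\xi,\xi'\in\mathbb R^{ML}$ be obtained by stacking the vectors $\Phi^iw$ and the vectors $\Phi^i(d^i-t_iw)$, respectively. Let $D$ be the diagonal matrix equal to $t_i$ on the block of sensor $i$. Then $\operatorname{tr}D=0$ and $\|D\|\le\epsilon_4$. If $P$ is the orthogonal projection onto the range of $A_S$, the stacked residual is

$$r=(I-P)\big((I+D)\xi+\xi'\big).$$

The vector $\xi$ is standard Gaussian. It is independent of $(P,\xi')$, because $w$ is orthogonal to each $d^i-t_iw$ and to the coordinate vectors of $S$. Define

$$F=\langle\xi,r\rangle,\quad\bar F=\mathbb E[F\mid P,\xi'],\quad Z=(1+\epsilon_4)\|\xi\|+\|\xi'\|,\quad\Gamma^2=ML(1+\epsilon_4^2)K/u.$$

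Since $F=\langle w,\sum_i(\Phi^i_U)^Tr^i\rangle$, (16) holds. Clearly $Z\ge R$. The hypothesis of part 3 gives $\sqrt q\,\Gamma\le ML/\sqrt C$ and $q\le ML/C$. Hence

$$\bar F=\operatorname{tr}\big((I-P)(I+D)\big)\ge ML-K(1+\epsilon_4)\ge ML/2>48\sqrt q\,\Gamma.$$

The entries of $\xi'$ are independent centered normal variables with variance at most $\epsilon_4^2K/u$. By (G2) and $1+2\epsilon_4\le\sqrt{5(1+\epsilon_4^2)}$,

$$\|Z\|_{L^q}\le(1+2\epsilon_4)\sqrt{K/u}\,\Big(\sqrt{ML}+\frac\pi2\sqrt q\Big)\le3\Gamma.$$

Finally, $\|\nabla_\xi F\|\le2Z$. Apply (G2) conditionally on $(P,\xi')$, and average the $q$-th powers. This gives $\|F-\bar F\|_{L^q}\le3\pi\sqrt q\,\Gamma$, which completes (17). ∎

We now finish the proof of Theorem 5. By Lemma 5, inequality (15) holds for all $S\subsetneq\Omega$ simultaneously, except with probability

$$2\sum_{u=1}^K\binom Kue^{-u\Lambda}\le2\sum_{u\ge1}(\eta/4)^u\le\frac{2\eta}3.$$

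For the indices outside $\Omega$ we use the decoupling idea of Tropp and Gilbert [7]. Consider an auxiliary run in which the maximization is restricted to $\Omega\setminus S$. Its residuals depend only on the columns indexed by $\Omega$. Condition on these columns, and fix an iteration and an index $k\notin\Omega$.

Under rule (a), $\sigma[k]$ has the law of $\sum_i\|r^i\|\,|g_i|$ with independent standard normal $g_i$. This function is $R$-Lipschitz and has mean $\kappa\sum_i\|r^i\|$. Under rule (b), $\sigma[k]$ has the law of $R|g_1|$, and $\mathbb P\{|g_1|>t\}\le e^{-t^2/2}$. In both cases, $\sigma[k]$ exceeds the right side of (15) with probability at most $e^{-2\Lambda}$. A union bound over iterations and indices costs at most $KNe^{-2\Lambda}\le\eta/16$.

So with probability at least $1-\eta$, at every iteration of the auxiliary run the best index in $U$ strictly beats every index outside $U$. By induction, the true run coincides with the auxiliary run and detects $\Omega$. If $M\ge K$, every $\Phi^i_\Omega$ has full column rank almost surely, and the reconstruction is exact. ∎

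### Proof of Theorem 6

Again take $\mathcal N(0,1)$ entries. Sensors with zero signal do not contribute to the first scores. Stack the $j$-th columns of the other $\ell$ matrices into $\xi_j\in\mathbb R^{M\ell}$, and put $Y=K^{-1/2}\sum_{j\in\Omega}\xi_j$. The first score of index $j$ is a function of $(\xi_j,Y)$, and this function is the same for all $j$.

For $j\in\Omega$, let $E_j$ be the event that this score is at least as large as all scores outside $\Omega$. Detection requires some $E_j$ to occur.

Let $\mathbb Q$ be the law under which $\xi_j$, $Y$ and the columns outside $\Omega$ are independent standard Gaussian vectors. Under $\mathbb Q$ and given $Y$, the $N-K+1$ relevant scores are independent with a common continuous law. Hence $\mathbb Q(E_j)=1/(N-K+1)$.

Under the true law $\mathbb P$, the $M\ell$ coordinate pairs of $(\xi_j,Y)$ are independent standard bivariate normal pairs with correlation $K^{-1/2}$. For one pair with correlation $\rho$, a Gaussian integration shows that the likelihood ratio against the product law has second moment $1/(1-\rho^2)$. Therefore

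$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=(1-1/K)^{-M\ell}\le e^{M\ell/(K-1)}.$$

By Cauchy–Schwarz and a union bound over $j\in\Omega$, the probability of detection is at most

$$K\,(N-K+1)^{-1/2}\,e^{M\ell/(2(K-1))}.$$

Requiring this to be at least $1/2$ gives the claim. ∎

## 6. References

[1] S.-H. Hsieh, W.-J. Liang, C.-S. Lu and S.-C. Pei, "Distributed compressive sensing: Performance analysis with diverse signal ensembles," arXiv:1609.01899, 2016. Theorem numbers refer to this version.

[2] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[3] J. A. Tropp, A. C. Gilbert and M. J. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Processing*, vol. 86, no. 3, pp. 572–588, 2006.

[4] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

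[5] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai and X. Tang, "Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit," arXiv:1605.02894, 2016.

[6] J.-F. Determe, J. Louveaux, L. Jacques and F. Horlin, "On the exact recovery condition of simultaneous orthogonal matching pursuit," *IEEE Signal Processing Letters*, vol. 23, no. 1, pp. 164–168, 2016.

[7] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Information Theory*, vol. 53, no. 12, pp. 4655–4666, 2007.

[8] R. Gribonval, H. Rauhut, K. Schnass and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, pp. 655–687, 2008.

[9] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.

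[10] S. Park, N. Y. Yu and H.-N. Lee, "An information-theoretic study for joint sparsity pattern recovery with different sensing matrices," *IEEE Trans. Information Theory*, vol. 63, no. 9, pp. 5559–5571, 2017.

[11] W. Wang, Y. Liang and E. P. Xing, "Sharp threshold for multivariate multi-response linear regression via block regularized Lasso," arXiv:1307.7993, 2013.

[12] L. Ramesh, C. R. Murthy and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

[13] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Information Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[14] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 1986, pp. 167–241.

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

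[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001, pp. 317–366.
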